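# Sharp Limits on Inertia in the Adaptive Tseng Method with Power-Law Shrinkage

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The adaptive Tseng method of Kitkuan, Padcharoen and Akkasriworn multiplies each extrapolated point by $1-\psi_n$ and caps the length of the inertial step at $\varepsilon_n$. Their analysis uses $\varepsilon_n=o(\psi_n)$. For $\psi_n$ proportional to $(n+1)^{-q}$ with $0<q\le1$, we show that the critical order of the cap is $\sqrt{\psi_n}$. Caps of smaller order give strong convergence for solvable monotone inclusions with a Lipschitz forward operator. At the critical order, the largest allowed inertia can destroy convergence, even for finite-dimensional convex minimization with arbitrarily small step sizes. For convex minimization with neither cap nor shrinkage, and with momentum $(n-1)/(n+\alpha-1)$, $\alpha\ge3$, we show that the rate $O(n^{-2})$ is guaranteed if and only if the step-size factor satisfies $\mu\le(2/\sqrt3-1)^{1/2}$.

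**Keywords:** Convex minimization; Counterexample; Inertial method; Tikhonov regularization; Tseng's method

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $\mathcal K:\mathcal H\to\mathcal H$ be monotone and $\mathcal L$-Lipschitz, and let $\mathcal B:\mathcal H\to2^{\mathcal H}$ be maximal monotone. We consider the problem

$$\text{find } p\in\mathcal H \text{ such that } 0\in(\mathcal K+\mathcal B)p,\tag{1.1}$$

with solution set $\Omega$. The choice $\mathcal K=\nabla\mathcal S$, $\mathcal B=\partial\mathcal T$ gives the convex problem

$$\min_{x\in\mathcal H}\ \mathcal F(x):=\mathcal S(x)+\mathcal T(x).\tag{1.2}$$

Tseng [2] solved (1.1) by adding a forward correction to the forward-backward step. Kitkuan, Padcharoen and Akkasriworn [1] combined Tseng's step with the step-size rule of Liu and Yang [3], which depends on a factor $\mu\in(0,1)$. They take the step from the point

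$$z_n=(1-\psi_n)\big(x_n+\theta_n(x_n-x_{n-1})\big),\tag{1.3}$$

where $\psi_n\to0$, $\sum\psi_n=\infty$ and

$$0\le\theta_n\le\hat\theta_n:=\min\Big\{\frac{n-1}{n+\alpha-1},\ \frac{\varepsilon_n}{\|x_n-x_{n-1}\|}\Big\}.\tag{1.4}$$

The first term in (1.4) is Nesterov's momentum. We call $\varepsilon_n$ the *cap*. The analysis in [1, Eq. (3.23)] uses $\varepsilon_n=o(\psi_n)$, which makes inertia a negligible perturbation.

For (1.2), one might expect the cap to be unnecessary. The forward-backward method with Nesterov's momentum needs none and has rate $O(n^{-2})$ [5, 6]. The factor $1-\psi_n$ is a Tikhonov regularization, which has been combined with fast inertial dynamics [7] and gives strong convergence of suitable inertial proximal-gradient schemes [8]. Tseng's step is also a proximal step with relative error, and such steps can be accelerated if the extrapolation is modified [9, 10].

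We determine how far the cap can be relaxed in (1.3) itself, for $\psi_n=\psi_0(n+1)^{-q}$.

1. **Nonsummable shrinkage** ($\psi_0>0$, $q\le1$). The condition $\varepsilon_n=o(\sqrt{\psi_n})$ suffices for strong convergence (Theorem 3.2). Our main result, Theorem 3.4, shows that $o$ cannot be replaced by $O$. The counterexample is a finite-dimensional problem (1.2), and it exists for every $\mu$, every $\alpha$, and arbitrarily small products of step size and Lipschitz constant.

2. **Summable shrinkage and no cap** ($q>1$ or $\psi_0=0$). For (1.2) with full momentum and $\alpha\ge3$, there is a threshold
$$\mu_*=\big(2/\sqrt3-1\big)^{1/2}=0.3933\ldots$$
Below it, the objective values converge faster than $1/n$ (Theorem 4.1). Above it, the iterates can approach a cycle on a strongly convex problem in $\mathbb R^6$ (Theorem 4.2).

The constructions use the convex interpolation conditions of Taylor, Hendrickx and Glineur [11]. The closest counterexamples we know are the cycles of Goujaud, Dieuleveut and Taylor [12, 13] for methods with constant parameters, and we borrow their use of roots of unity. The orbit in Theorem 3.4 is of a different kind: its steps tend to zero while it winds around a torus of minimizers.

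## 2. Preliminaries

We regard $\mathbb C^d$ as a real Euclidean space and write $t_+=\max\{t,0\}$.

**Lemma 2.1** ([16]). *The operator $\mathcal K+\mathcal B$ is maximal monotone. Hence $\Omega$ is closed and convex, and if $v_k\in(\mathcal K+\mathcal B)s_k$, $v_k\to0$ and $s_k\rightharpoonup s$, then $s\in\Omega$.*

**Lemma 2.2.** *Let nonnegative sequences satisfy $E_n\le(1+\beta_n)E_{n-1}+b_n$ for large $n$, with $\sum\beta_n<\infty$. Then $E_n=O(1+\sum_{k\le n}b_k)$. If $\sum b_n<\infty$, then $E_n$ converges.*

This standard fact follows on dividing by $\prod_{k\le n}(1+\beta_k)$.

A *node* in a Euclidean space is a triple $(p_i,G_i,f_i)$ consisting of a point, a slope and a value. For $m\ge0$, put

$$D_m(i,j)=f_j-f_i-\langle G_i,p_j-p_i\rangle-\frac m2\|G_j-G_i\|^2 .$$

**Lemma 2.3** (cf. [11]). *Consider a bounded family of nodes.*

(a) *If $D_0\ge0$ for all pairs, there is a finite convex function $\mathcal T$ with $\mathcal T(p_i)=f_i$ and $G_i\in\partial\mathcal T(p_i)$.*

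(b) *If $m>0$ and $D_m\ge0$ for all pairs, there is a convex function $\mathcal S$ with bounded, $(1/m)$-Lipschitz gradient such that $\mathcal S(p_i)=f_i$ and $\nabla\mathcal S(p_i)=G_i$. If the family is finite and $D_m(i,j)>0$ for $i\ne j$, we can arrange that $\nabla\mathcal S=G_i$ near $p_i$.*

*Proof.* For (a), take $\mathcal T(x)=\sup_i\{f_i+\langle G_i,x-p_i\rangle\}$.

For (b), note that $D_m$ equals $D_0$ for the nodes $(p_i-mG_i,\ G_i,\ f_i-\frac m2\|G_i\|^2)$. Let $R$ be the Lipschitz function given by (a) for these nodes, and put $\mathcal S(x)=\min_y\{R(y)+\|x-y\|^2/(2m)\}$. This Moreau envelope has a $(1/m)$-Lipschitz gradient, and $\nabla\mathcal S(x)=G$ exactly when $G\in\partial R(x-mG)$. In the finite strict case, $R$ is affine near each $p_i-mG_i$. □

**Lemma 2.4.** *Let $d\ge2$ and $\beta>1/(d-1)$. There are $\nu_1,\dots,\nu_d\in[1,2]$ and $c>0$ such that the curve $\gamma(\tau)=(e^{2\pi i\nu_k\tau})_{k=1}^d$ satisfies*

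$$\|\gamma(\tau+t)-\gamma(\tau)\|\ge c\min\{t,t^{-\beta}\}\qquad(\tau\in\mathbb R,\ t>0).$$

*Proof.* Take $\nu_1=1$ and put $\omega(t)=\max_k\operatorname{dist}(\nu_kt,\mathbb Z)$. For an integer $l\ge1$, the set of $(\nu_2,\dots,\nu_d)$ with $\omega(l)<l^{-\beta}$ has measure at most $(2l^{-\beta})^{d-1}$. By the Borel–Cantelli lemma, some choice with $\nu_2$ irrational has $\inf_l l^\beta\omega(l)>0$.

The norm in the statement is at least $4\omega(t)$. If $t\le1/2$, then $\omega(t)\ge t$. Otherwise, a nearest integer $l$ to $t$ satisfies $1\le l\le2t$ and $\omega(l)\le\omega(t)+2|t-l|\le3\omega(t)$. □

## 3. Main Results

**Assumption 1.** $\mathcal K$ is monotone and $\mathcal L$-Lipschitz, $\mathcal B$ is maximal monotone, and $\Omega\ne\emptyset$.

**Assumption 2.** Assumption 1 holds with $\mathcal K=\nabla\mathcal S$ and $\mathcal B=\partial\mathcal T$, where $\mathcal S,\mathcal T:\mathcal H\to\mathbb R$ are convex, $\mathcal S$ is differentiable and $\mathcal T$ is lower semicontinuous.

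**Algorithm 1** ([1, Algorithms 1 and 3], with power-law shrinkage).

**Initialization:** Choose $x_0,x_1\in\mathcal H$, $\mu\in(0,1)$, $\alpha>0$, $\eta_1>0$, summable $\varphi_n\ge0$, and caps $\varepsilon_n\in(0,\infty]$. Let $\psi_n=\psi_0(n+1)^{-q}$ with $0\le\psi_0\le1$ and $q>0$.

**Step 1:** Choose $\theta_n$ as in (1.4). Put $y_n=x_n+\theta_n(x_n-x_{n-1})$ and $z_n=(1-\psi_n)y_n$.

**Step 2:** Put $s_n=(I+\eta_n\mathcal B)^{-1}(z_n-\eta_n\mathcal Kz_n)$.

**Step 3:** Put

$$x_{n+1}=s_n+\eta_n(\mathcal Kz_n-\mathcal Ks_n),\qquad \eta_{n+1}=\min\Big\{\frac{\mu\|z_n-s_n\|}{\|\mathcal Kz_n-\mathcal Ks_n\|},\ \eta_n+\varphi_n\Big\}.$$

A quotient with zero denominator is read as $+\infty$. We omit the stopping test $s_n=z_n$ of [1], which is never met in our counterexamples. Write

$$r_n=z_n-s_n,\qquad g_n=x_{n+1}-s_n,\qquad v_n=r_n-g_n,\qquad \mu_n=\mu\eta_n/\eta_{n+1}.$$

**Lemma 3.1** (cf. [1, 3]). *Under Assumption 1, $\eta_n$ has a positive limit and $\sum|\mu_n-\mu|<\infty$. Moreover,*

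$$v_n\in\eta_n(\mathcal K+\mathcal B)s_n,\qquad \|g_n\|\le\mu_n\|r_n\|,\qquad\langle g_n,r_n\rangle\ge0,$$

*and for $p\in\Omega$,*

$$\|x_{n+1}-p\|^2\le\|z_n-p\|^2-(1-\mu_n^2)\|r_n\|^2.\tag{3.1}$$

*Proof.* We have $\eta_n\ge\min\{\eta_1,\mu/\mathcal L\}$, and the increases of $\eta_n$ total at most $\sum\varphi_n$. So $\eta_n$ has bounded variation. The three relations follow from Steps 2 and 3 and the monotonicity of $\mathcal K$. Finally,

$$\|x_{n+1}-p\|^2-\|z_n-p\|^2=\|g_n\|^2-\|r_n\|^2-2\langle v_n,s_n-p\rangle,$$

and $\langle v_n,s_n-p\rangle\ge0$. □

The next proof tracks the increments of $\|x_n-p\|^2$, an idea of Alvarez and Attouch [4], but it does not need $\sup\theta_n<1$.

**Theorem 3.2.** *Let Assumption 1 hold. If $\psi_0>0$, $0<q\le1$ and $\varepsilon_n=o(\sqrt{\psi_n})$, then the iterates $x_n$ of Algorithm 1 converge strongly to the point $p$ of least norm in $\Omega$.*

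*Proof.* Put $h_n=\|x_n-p\|^2$, $d_n=x_{n+1}-x_n$ and $V_n=2\langle x_n-p,y_n-x_n\rangle_+$. Then

$$V_n^2\le4\varepsilon_n^2h_n=o(\psi_n)h_n.\tag{3.2}$$

**Claim 1.** There is $\kappa>0$ such that

$$h_{n+1}\le h_n+V_n-\tfrac34\psi_nh_n-\kappa\|d_n\|^2+o(\psi_n).\tag{3.3}$$

For every $\rho>0$ there is $C_\rho$ such that, for all $n$,

$$-\langle p,z_n-p\rangle\le\rho+\tfrac12\|z_n-p\|^2+C_\rho\|r_n\|.\tag{3.4}$$

Otherwise, choose $n_k$ violating (3.4) with constant $k$. Then $z_{n_k}$ is bounded and $r_{n_k}\to0$. By Lemmas 2.1 and 3.1, a weak cluster point $\bar z$ lies in $\Omega$. It satisfies $\langle p,\bar z-p\rangle\le-\rho$, contrary to the choice of $p$.

From $z_n-p=(1-\psi_n)(y_n-p)-\psi_np$ we get

$$(1+\psi_n)\|z_n-p\|^2\le(1-\psi_n)\|y_n-p\|^2-2\psi_n\langle p,z_n-p\rangle.$$

Combine this with (3.1) and (3.4), and apply Young's inequality to $2C_\rho\psi_n\|r_n\|$. Since $\rho$ is arbitrary,

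$$h_{n+1}\le(1-\psi_n)\|y_n-p\|^2-\tfrac12(1-\mu^2)\|r_n\|^2+o(\psi_n).$$

For large $n$ we have $\|d_n\|^2\le3(\varepsilon_n^2+\psi_n^2\|y_n\|^2+4\|r_n\|^2)$ and $\|y_n-p\|^2\le h_n+V_n+\varepsilon_n^2$. These bounds give (3.3) with $\kappa=(1-\mu^2)/24$.

Now fix $\rho>0$, and put $a_n=\rho\psi_n/4$ and $\Phi_n=h_n+2V_n^2/a_{n-1}$.

**Claim 2.** If $n$ is large and $h_n\ge\rho$, then $\Phi_{n+1}\le\Phi_n-a_n/2$.

By (3.3),

$$h_{n+1}-h_n\le V_n-a_n-\kappa\|d_n\|^2-\tfrac14\psi_nh_n.$$

Consequently,

$$V_{n+1}=\theta_{n+1}\big(h_{n+1}-h_n+\|d_n\|^2\big)_+\le\big(V_n-a_n-\kappa\|d_n\|^2\big)_++\varepsilon_{n+1}\|d_n\|.$$

Recall that $\varepsilon_{n+1}^2=o(a_n)$. If the last bracket is positive, then $0\le V_{n+1}\le V_n-a_n/2$, so $2V_{n+1}^2/a_n\le2V_n^2/a_n-V_n$. Otherwise $2V_{n+1}^2/a_n\le\kappa\|d_n\|^2$, and we use $V_n\le2V_n^2/a_n+a_n/8$. In both cases,

$$\Phi_{n+1}\le\Phi_n-\frac{a_n}2+2V_n^2\Big(\frac1{a_n}-\frac1{a_{n-1}}\Big)-\frac14\psi_nh_n .$$

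Since $q\le1$, the difference $1/a_n-1/a_{n-1}$ is bounded. Thus (3.2) proves the claim.

If $n$ is large and $h_n<\rho$, then (3.2) and (3.3) give $\Phi_{n+1}\le2\rho$. This case occurs infinitely often, by Claim 2 and $\sum a_n=\infty$. Hence $\limsup h_n\le\limsup\Phi_n\le2\rho$ for every $\rho>0$. □

We turn to counterexamples. Multiplying the objective by a constant and dividing the steps by the same constant leaves the iterates unchanged. In the constructions we therefore assume $\eta_1+\sum\varphi_n=1$. We will produce runs with

$$\eta_n=\eta_1+\sum_{k<n}\varphi_k\uparrow1,\qquad\theta_n=\frac{n-1}{n+\alpha-1}.\tag{3.5}$$

The following lemma shows that it is enough to construct such a run for large $n$.

**Lemma 3.3.** *Let $E$ be a Euclidean space, and let $\mathcal S_0,\mathcal T_0:E\to\mathbb R$ be convex, with $\nabla\mathcal S_0$ bounded and $\mathcal L$-Lipschitz. Let $\{x_n\}$ and $\{s_n\}$ be bounded, and define $z_n$ by (1.3) and (3.5). Suppose that $\|x_n-x_{n-1}\|+2^{-n/2}=O(\varepsilon_n)$ and that, for all large $n$,*

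$$x_{n+1}=s_n+\eta_n(\nabla\mathcal S_0z_n-\nabla\mathcal S_0s_n),\tag{3.6}$$

$$(z_n-x_{n+1})/\eta_n-\nabla\mathcal S_0s_n\in\partial\mathcal T_0(s_n),\tag{3.7}$$

$$\|\nabla\mathcal S_0z_n-\nabla\mathcal S_0s_n\|<\mu\|z_n-s_n\|.\tag{3.8}$$

*Then there are convex $\mathcal S,\mathcal T:E\times\mathbb R\to\mathbb R$ with $\nabla\mathcal S$ $\mathcal L$-Lipschitz, a number $\lambda>0$, and reals $u_n\to0$ with the following properties.*

(a) *The sequence $\lambda(x_n,u_n)$, $n\ge0$, is a run of Algorithm 1 with $\theta_n=\hat\theta_n$, and this run satisfies (3.5).*

(b) *For large $n$, Step 2 returns $\lambda(s_n,u_{n+1})$, where the objective equals $\lambda^2(\mathcal S_0+\mathcal T_0)(s_n)+o(1)$.*

(c) *If $\mathcal T_0$ is strongly convex, so is $\mathcal T$.*

*Proof.* Relations (3.6)–(3.8) imply Steps 2 and 3 with $\eta_{n+1}=\eta_n+\varphi_n$. Suppose they hold for $n>2k$. We use the extra coordinate to enforce them for $n\le2k$.

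For $Q>0$, let $h_0=h_1=1$ and

$$(1+Q\eta_n)h_{n+1}=(1-\psi_n)\big((1+\theta_n)h_n-\theta_nh_{n-1}\big).$$

Since $\theta_n>0$ for $n\ge2$, induction on $j\ge1$ shows that $Q^jh_{2j}$ and $Q^jh_{2j+1}$ have nonzero limits of opposite signs as $Q\to\infty$. Also $|h_{n+1}|\le\frac12\max\{|h_n|,|h_{n-1}|\}$ when $Q\eta_1\ge5$. Fix $Q$ large. Then $h_n=O(2^{-n/2})$, and each of $h_2,\dots,h_{2k+1}$ is nonzero and bounded away from all other terms $h_n$, $n\ge2$.

For $n\le2k$, redefine $s_n$ so that (3.6) holds. This is possible because $I-\eta_n\nabla\mathcal S_0$ is onto: for every $w$, the function $\frac12\|s\|^2-\eta_n\mathcal S_0(s)-\langle w,s\rangle$ is coercive and so has a critical point.

Let $c_n$ be the left side of (3.7). Put $u_n=Rh_n$, $\mathcal S(x,u)=\mathcal S_0(x)$ and

$$\mathcal T(x,u)=\frac Q2u^2+\max\Big\{\mathcal T_0(x),\ \max_{1\le j\le2k}\Big[\mathcal T_0(s_j)+\langle c_j,x-s_j\rangle+\|x-s_j\|^2-\frac Q4(u-u_{j+1})^2\Big]\Big\}.$$

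After $Qu^2/2$ is added, every bracket is strongly convex. So $\mathcal T$ is convex and (c) holds.

For large $R$, every bracket with $j\ne n$ is below $\mathcal T_0(s_n)$ at the point $(s_n,u_{n+1})$, for all $n\ge1$. Hence

$$\mathcal T(s_n,u_{n+1})=\mathcal T_0(s_n)+\tfrac Q2u_{n+1}^2,\qquad (c_n,Qu_{n+1})\in\partial\mathcal T(s_n,u_{n+1}).$$

By the recursion for $h_n$, relations (3.6) and (3.7) hold in $E\times\mathbb R$ for all $n\ge1$. The new coordinate of $z_n-s_n$ is $\eta_nQRh_{n+1}$, so (3.8) also holds for all $n$ when $R$ is large.

Finally, replace $\mathcal S,\mathcal T$ by $\lambda^2\mathcal S(\cdot/\lambda)$ and $\lambda^2\mathcal T(\cdot/\lambda)$. This multiplies the run by $\lambda$ and preserves $\mathcal L$ and the step sizes. For small $\lambda$, the $n$th difference of iterates has norm at most $\varepsilon_n$ for all $n$. Thus $\hat\theta_n$ has the value in (3.5). □

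**Theorem 3.4.** *Let $\psi_0>0$, $0<q\le1$ and $\inf_n\varepsilon_n/\sqrt{\psi_n}>0$. Let $\mu,\alpha,\eta_1,\{\varphi_n\}$ be any parameters of Algorithm 1, and let $\mathcal L>0$. Put $d=\lfloor2/q\rfloor+1$. Then there are a problem on $\mathbb R^{2d+4}$ satisfying Assumption 2 with constant $\mathcal L$, and starting points, for which the iterates of Algorithm 1 with $\theta_n=\hat\theta_n$ are bounded and do not converge.*

The idea is that shrinkage keeps the residual $z_n-s_n$ of order $\psi_n$, with a large constant when the solutions are far from the origin. Tseng's correction can turn a small part of this residual into a fast oscillation. The oscillation then offsets the damping of a slow rotation of fixed amplitude. The three blocks of coordinates below carry the residual, the slow rotation and the fast oscillation.

*Proof.* Use the normalization (3.5), and decrease $\mathcal L$ so that $\mathcal L<\mu$. Put $\ell=\mathcal L/2$ and $\chi=1/(1-\ell)\in(1,2)$.

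Since $d>2/q$, we can choose $\beta$ with $1/(d-1)<\beta<q/(2-q)$. Take $\gamma$ from Lemma 2.4 and set

$$\tau_n=\sum_{k=1}^n\sqrt{\psi_k},\qquad\gamma_n=\gamma(\tau_n),\qquad\Delta_{nj}=\|\gamma_n-\gamma_j\|.$$

**Claim 1.** Let $n,j\to\infty$. If $j-n=k$ is fixed, then $\liminf\Delta_{nj}^2/\psi_n\ge k^2$. If $|j-n|\to\infty$ and $\psi_j/\psi_n\in[1/6,6]$, then $\Delta_{nj}^2/\psi_n\to\infty$.

The first statement holds because $\|\gamma'\|\ge1$ and $\gamma''$ is bounded. In the second, $t=|\tau_j-\tau_n|$ satisfies $t/\sqrt{\psi_n}\to\infty$ and $t=O(n^{1-q/2})$. Since $\beta(1-q/2)<q/2$, we also have $t^{-\beta}/\sqrt{\psi_n}\to\infty$. Lemma 2.4 proves the claim.

*The orbit.* We will choose an integer $N\ge2$ and positive constants $K,A,P$, in this order. Let $\zeta=e^{2\pi i/N}$ and $\Lambda=|1-\zeta|^2$. In $E=\mathbb R\times\mathbb C^d\times\mathbb C$, put $x_0=x_1=0$ and, for $n\ge1$,

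$$\begin{aligned}
x_{n+1}&=\big(P-\chi P\psi_n,\ \ \gamma_n,\ \ \psi_n\zeta^{n+1}\big),\\
s_n&=\big(P-P\psi_n,\ \ (1-A\psi_n)\gamma_n,\ \ K\psi_n\zeta^n\big),\\
b_n&=\psi_n\big(-\ell P,\ \ \gamma_n,\ \ 0\big).
\end{aligned}$$

Define $z_n$ by (1.3), and put

$$a_n=b_n+(x_{n+1}-s_n)/\eta_n,\qquad c_n=(z_n-x_{n+1})/\eta_n-b_n .$$

Then (3.6) and (3.7) will hold if

$$\nabla\mathcal S_0z_n=a_n,\qquad\nabla\mathcal S_0s_n=b_n,\qquad c_n\in\partial\mathcal T_0(s_n).\tag{3.9}$$

Because $q\le1$, we have $1-\theta_n=O(\psi_n)$ and $\sqrt{\psi_{n-1}}-\sqrt{\psi_n}=O(\psi_n^{3/2})$. Taylor's formula gives

$$(1+\theta_n)\gamma_{n-1}-\theta_n\gamma_{n-2}=\gamma_n-\psi_n\gamma''(\tau_n)+O(\psi_n^{3/2}).$$

Let $W=\operatorname{diag}(4\pi^2\nu_k^2-1)$, so that $W\ge3I$. Using $\chi-1=\ell\chi$, we obtain

$$\begin{aligned}
z_n&=\big(P-(1+\chi)P\psi_n+o(\psi_n),\ \ \gamma_n+\psi_nW\gamma_n+O(\psi_n^{3/2}),\ \ \psi_n(2-\bar\zeta)\zeta^n+o(\psi_n)\big),\\
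a_n&=\psi_n\big(-\ell(1+\chi)P+o(1),\ \ (1+A/\eta_n)\gamma_n,\ \ (\zeta-K)\zeta^n/\eta_n\big),\\
c_n&=\psi_n\big(-(1-\ell)P+o(1),\ \ (W/\eta_n-I)\gamma_n+R_n,\ \ \Lambda\zeta^n+o(1)\big).
\end{aligned}$$

Here $\|R_n\|\le C_0\sqrt{\psi_n}$, and $C_0$ is independent of $N,K,A,P$.

*The nodes.* Let $\xi$ denote the first coordinate of a point. For $\mathcal S_0$, use the nodes $(z_n,a_n)$ and $(s_n,b_n)$ with values $\frac\ell2(\xi-P)^2$, and take $m=1/\mathcal L$. For $\mathcal T_0$, use the nodes $(s_n,c_n)$ with values $\frac{1-\ell}2(\xi-P)^2$, and take $m=0$. We call these nodes of type $a$, $b$ and $c$, respectively.

**Claim 2.** For suitable $N,K,A,P$, we have $D_m\ge0$ for any two nodes of the same function whose indices are both large.

Let the first node have index $n$ and the second have index $j$. Put $M=\max\{\psi_n,\psi_j\}$. Split $D_m=D^{(1)}+D^{(2)}+D^{(3)}$ according to the blocks of $E$, and include the values in $D^{(1)}$. All limits below are taken as $n,j\to\infty$ with the constants fixed.

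*First block.* Each slope equals the derivative of the quadratic defining the values, up to an error $o(M)$. Since $\frac\ell2(1-\ell/\mathcal L)=\frac\ell4\le\frac{1-\ell}2$,

$$D^{(1)}\ge\tfrac\ell4P^2(\kappa\psi_n-\kappa'\psi_j)^2-o(M^2).\tag{3.10}$$

The coefficients $\kappa,\kappa'$ equal $1+\chi\in(2,3)$ for a node of type $a$, and $1$ otherwise.

*Second block.* Let $G$ be the second block of the first node's slope. The points differ from $\gamma_n$ and $\gamma_j$ by $O(M)$, and the slopes are $O(M)$. Hence

$$D^{(2)}=\langle G,\gamma_n-\gamma_j\rangle+O(M^2),\tag{3.11}$$

with a constant independent of $P$. If the types agree and $j-n$ is fixed, the two offsets from $\gamma_n,\gamma_j$ differ by $o(M)$, and so do the two slopes. In that case the remainder in (3.11) is $o(M^2)$.

All coordinates of $\gamma$ have modulus one. Therefore $\langle B\gamma_n,\gamma_n-\gamma_j\rangle=\frac12\langle B(\gamma_n-\gamma_j),\gamma_n-\gamma_j\rangle$ for every real diagonal matrix $B$. It follows that

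$$\langle G,\gamma_n-\gamma_j\rangle\ge
\begin{cases}
\frac12(1+A)\psi_n\Delta_{nj}^2&\text{for type }a,\\[2pt]
\frac12\psi_n\Delta_{nj}^2&\text{for type }b,\\[2pt]
\frac12\psi_n\Delta_{nj}^2-\frac12C_0^2\psi_n^2&\text{for type }c.
\end{cases}\tag{3.12}$$

The last line uses $W/\eta_n-I\ge2I$ and Young's inequality.

*Third block.* We have $|D^{(3)}|\le C_1M^2$, with $C_1$ independent of $A$ and $P$. For two nodes of type $b$, $D^{(3)}=0$. For two nodes of type $c$ with $j-n=k$ fixed,

$$D^{(3)}=\tfrac12K\Lambda|1-\zeta^k|^2\psi_n^2+o(\psi_n^2).$$

The bounds for the last two blocks give a constant $C_2$, independent of $P$, such that for all pairs

$$D^{(2)}+D^{(3)}\ge\tfrac12\psi_n\Delta_{nj}^2-C_2M^2.\tag{3.13}$$

Choose the constants successively so that

$$N>C_0,\qquad K\Lambda^2>C_0^2,\qquad A>2C_1,\qquad\ell P^2>16C_2 .$$

If the claim failed, there would be a sequence of pairs of distinct nodes with $n,j\to\infty$ and $D_m<0$. After passing to a subsequence, the types are fixed and one of the following cases holds.

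*Case 1: the types agree and $j-n=k\ne0$ is fixed.* By Claim 1 and the block estimates, $\liminf D_m/\psi_n^2$ is at least

$$\tfrac12(1+A)-C_1,\qquad\tfrac12,\qquad\tfrac12\big(k^2-C_0^2+K\Lambda|1-\zeta^k|^2\big)$$

for types $a$, $b$ and $c$, respectively. All three numbers are positive. For the last, either $N$ divides $k$, so that $|k|>C_0$, or $|1-\zeta^k|^2\ge\Lambda$.

*Case 2: the types differ and $j-n$ is fixed, or $\psi_j/\psi_n\notin[1/6,6]$.* Eventually $|\kappa\psi_n-\kappa'\psi_j|\ge M/2$. By (3.10) and (3.13), $\liminf D_m/M^2\ge\ell P^2/16-C_2>0$.

*Case 3: $|j-n|\to\infty$ and $\psi_j/\psi_n\in[1/6,6]$.* By Claim 1, (3.10) and (3.13), $D_m/M^2\to\infty$.

Each case contradicts $D_m<0$. This proves Claim 2.

*Conclusion.* Lemma 2.3 now gives $\mathcal S_0$ and $\mathcal T_0$ satisfying (3.9) for large $n$. Condition (3.8) holds because $\mathcal L<\mu$ and $z_n\ne s_n$ for large $n$. Also $\|x_n-x_{n-1}\|+2^{-n/2}=O(\sqrt{\psi_n})=O(\varepsilon_n)$. So Lemma 3.3 yields a bounded run in $E\times\mathbb R\cong\mathbb R^{2d+4}$.

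Along this run, $v_n/\eta_n\in\partial\mathcal F(s_n)$ tends to zero, and so does $g_n$. Every cluster point is therefore a minimizer. In particular $\Omega\ne\emptyset$, and Assumption 2 holds. Finally, $\tau_n\to\infty$ with increments tending to zero, so $e^{2\pi i\tau_n}$ accumulates at every point of the unit circle. The run does not converge. □

**Corollary 3.5.** *Let $\psi_0>0$, $0<q\le1$, $\theta_n=\hat\theta_n$ and $\varepsilon_n=\varepsilon_0(n+1)^{-r}$ with $0<\varepsilon_0<\infty$. Algorithm 1 converges for all starting points and all problems satisfying Assumption 2 if and only if $r>q/2$. This holds for both weak and strong convergence.*

## 4. Convex minimization without the cap

By Theorem 3.4, the cap can be removed only if the power-law shrinkage is summable. We now show that the factor $\mu$ then becomes decisive. Put $\sigma=(\sqrt3-1)/2$, so that

$$\mu_*^2=\frac{1-\sigma}{1+\sigma+\sigma^{-1}}=\frac{\sigma^2}{1-\sigma^2}.\tag{4.1}$$

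**Theorem 4.1.** *Let Assumption 2 hold, with $\alpha\ge3$, $\varepsilon_n=\infty$ and $\theta_n=\hat\theta_n$. Suppose that either $q>1$ and $\mu<\mu_*$, or $\psi_0=0$ and $\mu\le\mu_*$. Then*

$$\mathcal F(s_n)-\min\mathcal F=O\Big(n^{-2}\Big(1+\sum_{k\le n}k\psi_k\Big)\Big).$$

*If $\psi_0=0$ or $q>2$, then $x_n$ converges weakly to a minimizer. If $\psi_0>0$ and $1<q<2$, then $x_n$ converges strongly to the minimizer of least norm.*

*Proof.* We add two terms to the energy used in [5, 6]. Fix $p\in\Omega$, and put

$$\delta_n=\mathcal F(s_n)-\mathcal F(p),\qquad\kappa_n=\frac1{1-\psi_n},\qquad e_n=\kappa_n-1,\qquad t_n=\frac{n+\alpha-1}{\alpha-1}.$$

With $w_{n+1}=t_nx_{n+1}-(t_n-1)x_n$, define

$$E_n=\frac12\|w_{n+1}-p\|^2+t_n^2\Big(\kappa_n\eta_n\delta_n+\frac{e_n}2\|x_{n+1}\|^2+\frac1{2\sigma}\|g_n\|^2\Big).$$

**Claim 1.** For $n\ge2$,

$$E_n\le(1+\beta_n)E_{n-1}-\frac{\lambda_n}2\|x_n\|^2+\frac{t_ne_n}2\|p\|^2+t_n^2\Xi_n,\tag{4.2}$$

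where $\beta_n=\varphi_{n-1}/\eta_{n-1}$, $\lambda_n=t_{n-1}^2e_{n-1}-t_n(t_n-1)e_n\ge0$, and

$$\Xi_n=\kappa_ne_n\|p\|\|v_n\|-\tfrac12(1-\sigma)\kappa_n^2\big(\|r_n\|^2-\mu_*^{-2}\|g_n\|^2\big).$$

Let $u_n=y_n-x_{n+1}=\kappa_nv_n+e_nx_{n+1}$. Since $t_n\theta_n=t_{n-1}-1$, we have $w_n=w_{n+1}+t_nu_n$. Thus

$$\tfrac12\|w_n-p\|^2=\tfrac12\|w_{n+1}-p\|^2+t_n\langle u_n,w_{n+1}-p\rangle+\tfrac12t_n^2\|u_n\|^2.\tag{4.3}$$

Convexity of $\mathcal F$ and of $\|\cdot\|^2$ gives

$$\langle v_n,w_{n+1}-p\rangle\ge\eta_n\big(t_n\delta_n-(t_n-1)\delta_{n-1}\big)+t_n\langle v_n,g_n\rangle-(t_n-1)\langle v_n,g_{n-1}\rangle,$$

$$2\langle x_{n+1},w_{n+1}-p\rangle\ge t_n\|x_{n+1}\|^2-(t_n-1)\|x_n\|^2-\|p\|^2 .$$

Since $\langle v_n,x_{n+1}\rangle\ge\langle v_n,g_n\rangle+\langle v_n,p\rangle$,

$$\tfrac12\|u_n\|^2+\kappa_n\langle v_n,g_n\rangle\ge\tfrac12\kappa_n^2(\|r_n\|^2-\|g_n\|^2)-\kappa_ne_n\|p\|\|v_n\|.$$

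Since $\langle g_n,r_n\rangle\ge0$, Young's inequality gives

$$t_n(t_n-1)\kappa_n\langle v_n,g_{n-1}\rangle\le\frac\sigma2t_n^2\kappa_n^2(\|r_n\|^2+\|g_n\|^2)+\frac{t_n(t_n-1)}{2\sigma}\|g_{n-1}\|^2 .$$

Insert these four bounds in (4.3). Then (4.2) follows from (4.1), from $1\le\kappa_n\le\kappa_{n-1}$, and from $t_n(t_n-1)\le t_{n-1}^2$, which holds because $\alpha\ge3$.

**Claim 2.** We have $E_n=O(1+\sum_{k\le n}k\psi_k)$, and $E_n$ converges if $\sum k\psi_k<\infty$.

If $\mu<\mu_*$, Lemma 3.1 and Young's inequality give $\Xi_n\le Ce_n^2$ for large $n$. Moreover $t_ne_n\to0$, so $t_n^2\Xi_n\le o(1)\,t_ne_n$. If $\mu=\mu_*$ and $\psi_0=0$, then $t_n^2\Xi_n\le|\mu_*^{-2}-\mu_n^{-2}|E_n$, and these coefficients are summable. In both cases Lemma 2.2 applies.

Claim 2 proves the rate and shows that $g_n\to0$. By weak lower semicontinuity, all weak cluster points of $x_n$ lie in $\Omega$.

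Suppose $\psi_0=0$ or $q>2$. We use the argument of Jang and Ryu [14] and Boţ, Fadili and Nguyen [15]. The sequence $w_n$ is bounded. Subtracting the energies for $p,p'\in\Omega$ shows that $\langle w_n,p-p'\rangle$ converges. Now $x_{n+1}=(1-1/t_n)x_n+w_{n+1}/t_n$ with $\sum1/t_n=\infty$. So $x_n$ is bounded and $\langle x_n,p-p'\rangle$ converges. Hence $x_n$ has only one weak cluster point.

Suppose instead that $\psi_0>0$ and $1<q<2$, and let $p$ have least norm. Then $E_n=O(n^{2-q})$ and $t_n^2e_n\asymp n^{2-q}$. Thus $x_n$ is bounded and $\liminf\|x_n\|\ge\|p\|$. Summing (4.2), with $t_ke_k=\lambda_k+t_k^2e_k-t_{k-1}^2e_{k-1}$, gives

$$E_n\le\frac{t_n^2e_n}2\|p\|^2+\frac12\sum_{k=2}^n\lambda_k(\|p\|^2-\|x_k\|^2)_++\sum_{k=2}^n\beta_kE_{k-1}+o(n^{2-q}).$$

Both sums are $o(n^{2-q})$, because $\sum_{k\le n}\lambda_k=O(n^{2-q})$ and $\sum\beta_k<\infty$. Therefore $\limsup\|x_n\|\le\|p\|$. It follows that $x_n\rightharpoonup p$ and $\|x_n\|\to\|p\|$, so $x_n\to p$. □

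**Theorem 4.2.** *Let $\mu>\mu_*$ and $\inf_n\varepsilon_n>0$, and let the other scalar parameters of Algorithm 1 be arbitrary. There are a strongly convex problem on $\mathbb R^6$ satisfying Assumption 2, and starting points, for which the iterates with $\theta_n=\hat\theta_n$ approach a cycle of four distinct points and $\lim\mathcal F(s_n)>\min\mathcal F$.*

*Proof.* Use the normalization (3.5). Let $\beta=3^{-1/4}$, so that

$$2\beta^2(\sigma-\tfrac14)=\tfrac12-\sigma,\qquad\beta^2=\sigma(1+\beta^2).$$

For $\delta,\rho\ge0$, define sequences of period four in $E=\mathbb C\times\mathbb R\times\mathbb C$ by

$$\bar x_n=\Big(\frac{i^n}2,\ \frac{\beta(-1)^n}4,\ \delta i^n\Big),\qquad s_n=\Big(\big(\rho+(\tfrac12-\sigma)i\big)i^n,\ \beta(\sigma-\tfrac14)(-1)^n,\ 0\Big).$$

Put $\bar z_n=2\bar x_n-\bar x_{n-1}$, $\bar g_n=\bar x_{n+1}-s_n$, $\bar r_n=\bar z_n-s_n$ and

$$\bar v_n=\bar r_n-\bar g_n=(i^n,\ \beta(-1)^n,\ 2\delta i^n).$$

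The shift $n\mapsto n+1$ acts by a linear isometry, so it suffices to check pairs whose first index is $0$. The numbers $U_j=\langle\bar v_0,s_0-s_j\rangle$, indexed modulo $4$, are

$$U_0=0,\qquad U_1=\rho+1-2\sigma,\qquad U_2=2\rho,\qquad U_3=\rho .$$

When $\delta=\rho=0$, we have $\bar g_0=\sigma\bar v_1$ and $\langle\bar v_0,\bar v_1\rangle=-\sigma\|\bar v_0\|^2$. Hence $\langle\bar g_0,\bar r_0\rangle=0$, and (4.1) gives $\|\bar g_0\|=\mu_*\|\bar r_0\|>0$. When $\rho=0$ and $\delta$ is arbitrary,

$$\langle\bar g_0,\bar z_0-s_j\rangle=\delta^2+\sigma U_{j-1}\ge\delta^2 .$$

So we can choose $\delta>0$ small, then $\rho>0$ small, and then $\kappa>0$, such that

$$\|\bar g_0\|<\mu\|\bar r_0\|,\qquad U_1,U_2,U_3>0,\qquad\langle\bar g_0,\bar z_0-s_j\rangle>\kappa\ \text{ for all }j.\tag{4.4}$$

For $M>0$, put

$$b_n=\tfrac12\bar v_n+M\big(0,0,(2+i)i^n\big),\qquad a_n=b_n+\bar g_n,\qquad c_n=\bar v_n-b_n.$$

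Consider the eight nodes $(s_n,b_n,0)$ and $(\bar z_n,a_n,\langle b_0,\bar r_0\rangle+\kappa)$. Labelling them by their points, we have

$$\begin{aligned}
D_0(s_0,s_j)&=\tfrac12U_j,& D_0(\bar z_0,s_j)&=\tfrac12U_j+\langle\bar g_0,\bar z_0-s_j\rangle-\kappa,\\
D_0(s_0,\bar z_j)&=\kappa+\langle b_0,\bar z_0-\bar z_j\rangle,& D_0(\bar z_0,\bar z_j)&=\langle a_0,\bar z_0-\bar z_j\rangle .
\end{aligned}$$

In the second row the coefficient of $M$ is $5\delta(1-\operatorname{Re}i^j)$, which is positive for $j=1,2,3$. Together with (4.4), this shows that $D_0>0$ for all distinct nodes when $M$ is large. The same then holds for $D_m$ with small $m>0$. Lemma 2.3 gives $\mathcal S_0$ with $\mathcal S_0(s_n)=0$, $\nabla\mathcal S_0s_n=b_n$, and $\nabla\mathcal S_0=a_n$ near $\bar z_n$.

Since $\langle c_0,s_0-s_j\rangle=U_j/2>0$ for $j=1,2,3$, the strongly convex function

$$\mathcal T_0(x)=\max_j\big\{\langle c_j,x-s_j\rangle+\omega\|x-s_j\|+\omega\|x-s_j\|^2\big\}$$

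satisfies $\mathcal T_0(s_n)=0$ and $c_n\in\operatorname{int}\partial\mathcal T_0(s_n)$ when $\omega>0$ is small.

Now set $x_0=x_1=0$ and $x_{n+1}=s_n+\eta_n\bar g_n$. Then $x_n-\bar x_n\to0$ and $z_n-\bar z_n\to0$. For large $n$, we have $\nabla\mathcal S_0z_n=a_n$, so (3.6) holds, and (3.8) follows from (4.4). The left side of (3.7) is $c_n+o(1)$, so (3.7) also holds.

Lemma 3.3 gives the required run in $\mathbb R^6$, with objective values at the Step 2 points tending to $0$. The strongly convex objective vanishes at the four distinct points $\lambda(s_j,0)$. Its minimum is therefore attained and negative. □

## 5. Examples

**Example 5.1.** Let $\psi_n=1/(n+1)$. The analysis in [1] uses $\varepsilon_n=o(1/n)$. By Theorem 3.2, the cap $\varepsilon_n=(n+1)^{-r}$ gives strong convergence for every $r>1/2$. By Theorem 3.4, the cap $(n+1)^{-1/2}$ fails on a convex problem in $\mathbb R^{10}$. In particular, [1, Theorem 4.1] needs a hypothesis beyond the condition $\varepsilon_n\in(0,1)$ stated in its algorithm.

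**Example 5.2.** The experiments in [1] use $\psi_0=10^{-8}$, $q=2$, $\alpha=3$, $\mu\in\{0.5,0.6\}$ and $\varepsilon_n=\psi_n^2$. Their inertial steps are thus shorter than $10^{-17}$. Both values of $\mu$ exceed $\mu_*$, so removing the cap permits the cycles of Theorem 4.2. With $\mu=0.39$ and full momentum, Theorem 4.1 gives $\mathcal F(s_n)-\min\mathcal F=O(n^{-2}\log n)$. This applies in particular to the LASSO problem used there for signal recovery.

## 6. Conclusions

For nonsummable power-law shrinkage, the cap in the adaptive Tseng method can be enlarged from $o(\psi_n)$ to $o(\sqrt{\psi_n})$. It cannot be enlarged to order $\sqrt{\psi_n}$, even for finite-dimensional convex minimization with arbitrarily small steps.

For convex minimization with no cap, full momentum and $\alpha\ge3$, weak convergence on all problems is characterized as follows.

- If $\psi_0=0$, it holds exactly when $\mu\le\mu_*$.
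- If $\psi_0>0$, $q\ne2$ and $\mu\ne\mu_*$, it holds exactly when $q>1$ and $\mu<\mu_*$.

Two boundary cases with $\psi_0>0$ are not settled here: $\mu=\mu_*$ with $q>1$, and convergence of the iterates when $q=2$ and $\mu<\mu_*$. We have not treated the viscosity variants in [1].
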